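\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\clr}{clr}
\DeclareMathOperator{\dist}{dist}
\algtext*{EndFor}

\begin{document}

\title{The Exact Query Exponent of Near-Optimal Planning among Convex Obstacles in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many collision queries are needed to plan within a factor $r$ of the optimum in high dimension. The setting is rest-to-rest motion of a point in $\mathbb R^d$ among $N$ unknown convex obstacles. Cost is path length, or an $L^p$ norm of the Euclidean magnitude of a higher derivative. The optimum is taken over trajectories of unit clearance and is at most $\kappa$. For fixed $r>1$, if $\kappa\to\infty$ and $\kappa^2\ln(Nd)=o(d)$, the worst-case number $Q$ of queries made by the best planner satisfies $r^{-2}+Q^{-2/d}\to1$. A merely feasible trajectory takes only $(Nd\kappa)^{O(\kappa^2)}$ queries. The lower bound holds for all adaptive randomized planners. It is matched by a planner that scans random slices of the space and applies a random linear ``twist'' to its solution; only the queries of this planner are counted. We also determine $\ln Q$ up to constant factors for all $d\ge6$ and all $r$, when $\kappa$ is large and $N\ge(d\kappa)^2$. For path length with fixed $N$ and fixed large $\kappa$, the best ratio attainable in polynomial time is $\Theta(\sqrt{d/\ln d})$.
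\end{abstract}

\section{Introduction}

Sampling-based planners often find feasible paths quickly in spaces far too large to cover, and then take much longer to improve them. Hauser and Zhou~\cite{HZ} showed that optimal planning can be rewritten as a sequence of feasible problems in state-cost space. They used this to carry a visibility-based running time bound over to optimal planning, with the dimension entering only through constants. Their work raises a quantitative question. When feasible planning is easy, how hard is it to plan nearly optimally, and what quality can the best possible planner deliver on a given budget?

This paper answers the question, in terms of collision queries, for a point with integrator dynamics and a Euclidean control cost among $N$ unknown convex obstacles in $\mathbb R^d$. Let the best trajectory of unit clearance have cost at most $\kappa$. If $\kappa$ is large and $d$ is large compared with $\kappa^2\ln(Nd)$, then
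\begin{equation}\label{eq:intro}
Q=\left(\frac{r}{\sqrt{r^2-1}}\right)^{d+o(d)}
\end{equation}
queries are necessary and sufficient to come within a fixed factor $r>1$ of that cost. A factor of 2 takes about $1.15^d$ queries, and a 10\% excess takes about $2.4^d$. The base depends on neither the clearance nor the number of obstacles. In the same regime, feasible planning takes $e^{o(d)}$ queries. For path length, \eqref{eq:intro} extends to very narrow passages, with $\ln\kappa=o(d)$, if $N$ is fixed and the comparison is with paths having a fixed number $M\ge3$ of links.

The main work is the upper bound. A budget of this size leaves the samples about as far apart as the start and goal, so they cannot serve as waypoints for a path with many turns. Our planner uses them only as evidence. It learns which points remain free after a random linear map, plans through those points, and then applies the map to the whole trajectory. Individual points move a long way, but the cost grows by at most the norm of the map.

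Two further results complete the picture. When obstacles are numerous and $\kappa$ is large, we find $\ln Q$ up to constants in every dimension $d\ge6$. For a fixed ratio, near-optimal and feasible planning then have polynomially related query complexity exactly when $d=O(\kappa^2\ln N)$. For path length with fixed $N$ and fixed large $\kappa$, we give a polynomial-time planner whose ratio $O(\sqrt{d/\ln d})$ is optimal up to a constant. We do not claim that \eqref{eq:intro} can be attained in running time.

\section{Background and Related Work}

Guarantees for feasible planning can be stated through the visibility properties of the free space, without explicit reference to dimension~\cite{HLM,HKLR}. Asymptotic optimality was established by Karaman and Frazzoli~\cite{KF} in the limit of dense sampling. The AO-$x$ meta-algorithm~\cite{HZ} connects the two lines of work. Kleinbort et al.~\cite{Kleinbort} proved its single-tree RRT version asymptotically optimal under Lipschitz and clearance assumptions, and AORRTC~\cite{AORRTC} shows its practical value for manipulators.

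Finite-sample analyses rely on covering a reference trajectory at a fine resolution. This is the case for FMT*~\cite{FMT} and for recent forward-propagation planners~\cite{DH}. The closest work is that of Tsao, Solovey and Pavone~\cite{TSP}, whose comparison with the best path of a given clearance we adopt. They bound the size of fixed roadmaps among arbitrary obstacles from above and below, and Panasoff and Solovey~\cite{PS} improve the construction with lattices. These bounds are exponential in $d$ with a base proportional to the inverse clearance, and the lower bound concerns feasibility only. Haghtalab et al.~\cite{Lazy} study query complexity on a given graph. Methods that receive the obstacles explicitly, such as~\cite{SDP}, are outside our model.

Several ingredients come from other fields. Hiding a spherical cap from an oracle is a standard argument in convex geometry~\cite{BF}, and the threshold $\sqrt{d/\ln d}$ is known for approximating radii of convex bodies~\cite{Brieden}. Our one-obstacle lower bound adapts this argument. The base in \eqref{eq:intro} is the one for covering a sphere by caps~\cite{Wyner}. What is new is that an entire trajectory among many obstacles can be found at the exponential rate needed to find one cap.

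The planner uses the elimination argument of learning theory~\cite{Occam}, and its random perturbation is in the spirit of dithered quantization~\cite{ZF}. The polynomial-time planner rests on the preservation of margins under random projection~\cite{JL,AV}. Planning in subspaces has been used as a practical strategy in~\cite{Xan}.

\section{Theoretical Formulation}

This section defines the model, presents the planner, and proves matching lower bounds.

\subsection{Terminology}

Throughout, $d\ge6$, $\kappa\ge1$, $k\ge1$ is an integer and $1<p\le\infty$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Implied constants depend at most on $k$ and on parameters declared fixed.

\begin{defn}
A {\em trajectory} is a function $y\in W^{k,p}([0,1];\mathbb R^d)$ with $y(0)=q_I$ and $y(1)=q_G$ whose derivatives of orders $1,\dots,k-1$ vanish at both ends. Its {\em cost} $C(y)$ is the $L^p$ norm of $|y^{(k)}|$.
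\end{defn}

For $k=1$, minimizing $C$ is minimizing path length. For $p=\infty$, $C^{1/k}$ is the duration of the motion after time is rescaled to meet the bound $|y^{(k)}|\le1$. For $p=2$ and $k=2,3,4$, $C^2$ is the usual acceleration, jerk or snap cost.

Repeated integration shows that the length of $y$ is at most $C(y)$, and that $|y'|\le C(y)$ if $k\ge2$. By weak compactness, any closed set containing a trajectory contains one of minimum cost. Using a fixed smooth step, a straight rest-to-rest move of length $\ell$ can be made in time $\tau$ with
\begin{equation}\label{eq:move}
|y^{(k)}|\le B\ell\tau^{-k},
\end{equation}
where $B\ge1$ depends only on $k$.

\begin{defn}
For a closed obstacle set $O$, let $\clr(x)=\dist(x,O)$. Let $C^*$ be the least cost of a trajectory along which $\clr\ge1$. The class $\mathcal P(d,N,\kappa)$ consists of the problems in which $O$ is a union of at most $N$ closed convex sets and $C^*\le\kappa$. For $N=\infty$, any closed $O$ is allowed.
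\end{defn}

Unit clearance is a choice of scale, so $\kappa$ is the ratio of cost to clearance.

\begin{defn}
A {\em distance query} submits a compact set $Z$ and receives $\dist(Z,O)$. A {\em padded check} submits a point $x$, and passes if $\clr(x)\ge1/2$. A planner knows everything except $O$, and may be adaptive and randomized. Let $Q(d,N,\kappa,r)$ be the least number of distance queries with which some planner, on every problem in $\mathcal P(d,N,\kappa)$, returns with probability at least $2/3$ a trajectory that avoids $O$ and has cost at most $rC^*$. The case $r=\infty$ is feasible planning.
\end{defn}

Distance queries subsume collision tests of points, segments and whole trajectories. Our lower bounds allow them, while our planners use only padded checks.

We use the volume bound that a subset of a ball of radius $R$ in an $n$-dimensional normed space contains an $\epsilon$-net of size at most $(1+2R/\epsilon)^n$. It gives the following baseline.

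\begin{lemma}\label{lem:net}
For any closed $O$ with $C^*\le\kappa$, a collision-free trajectory of cost at most $C^*$ can be found with $(17\kappa)^d$ padded checks.
\end{lemma}
\begin{proof}
Check a $1/8$-net of the ball of radius $\kappa$ about $q_I$. The closed balls of radius $1/8$ about the points that pass avoid $O$ and cover the optimal trajectory. Return a cheapest trajectory in their union.
\end{proof}

\begin{lemma}\label{lem:cap}
The normalized measure $\mu_n(\theta)$ of a cap of angular radius $\theta\le\pi/2$ on the sphere $S^n$ satisfies
\[
\frac{\sin^n\theta}{\pi n}\le\mu_n(\theta)\le\frac{\sin^n\theta}{2}.
\]
In particular, $\Pr(\langle v,\omega\rangle\ge s)\le e^{-ns^2/2}$ for uniform $\omega\in S^n$, $|v|\le1$ and $s>0$.
\end{lemma}
\begin{proof}
The measure is $\int_0^\theta\sin^{n-1}\varphi\,d\varphi$ divided by $Z=\int_0^\pi\sin^{n-1}\varphi\,d\varphi\le\pi$. Substituting $\sin\varphi=t\sin\theta$ turns the numerator into
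\[
\sin^n\theta\int_0^1\frac{t^{n-1}\,dt}{\sqrt{1-t^2\sin^2\theta}}.
\]
This integral increases with $\theta$ from $1/n$ to $Z/2$. For the last claim, take $\cos\theta=s$; the claim is trivial for $s>1$.
\end{proof}

The quantity that governs our bounds is
\[
\Lambda(r)=(1-r^{-2})^{-(d-2)/2}.
\]

\subsection{Random twists}

Translate so that $q_I=0$. Choose a subspace $E\ni q_G$ of dimension 1 or 2 such that $W=E^\perp$ has even dimension $w$. Write points as $x=e+z$ with $e\in E$ and $z\in W$. Given $1<r<\infty$, define $\theta\in(0,\pi/2)$ by $\cos\theta=1/r$, and let $\mu=\mu_{w-1}(\theta)$. Since $w-1\le d-2$, Lemma~\ref{lem:cap} gives
\begin{equation}\label{eq:mu}
1/\mu\le\pi d\,\Lambda(r).
\end{equation}

Let $J_0$ be a quarter turn in each of $w/2$ orthogonal planes of $W$. Put $J=UJ_0U^{\mathsf T}$, where $U$ is a uniformly random orthogonal map of $W$. Then $J$ is both orthogonal and skew-symmetric. Independently, let $\varphi$ be the angle between the center of a cap of radius $\theta$ on $S^{w-1}$ and a uniform point of that cap. The {\em twist} is the random linear map
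\[
T(e+z)=e+z+(\tan\varphi)\,Jz .
\]

For $z\ne0$, let $\Sigma(x)$ be the cap of radius $\theta$ about $z/|z|$ on the unit sphere of $W$, and define
\[
\Pi(x,\omega)=e+\frac{|z|^2}{\langle\omega,z\rangle}\,\omega,\qquad\omega\in\Sigma(x).
\]
For $z=0$, let $\Sigma(x)$ be any cap of radius $\theta$ and let $\Pi(x,\omega)=x$.

\begin{lemma}\label{lem:twist}
(a) We have $\|T\|\le r$. If $y$ is a trajectory, then so is $Ty$, and $C(Ty)\le rC(y)$.

(b) Fix $x$, and let $A$ be an event determined by $T$, $J$ and $\varphi$ with $\Pr(A)\ge\beta>0$. There is a randomized rule, not depending on $O$, that accepts a uniform unit vector $\omega\in W$ with probability exactly $\beta\mu$. Given acceptance, $\omega\in\Sigma(x)$ and $\Pi(x,\omega)$ has the law of $Tx$ conditioned on $A$.
\end{lemma}
\begin{proof}
Since $Jz\perp z$ and $|Jz|=|z|$, we have $|Tz|=|z|/\cos\varphi\le r|z|$. The map $T$ preserves $W$, fixes $E$ pointwise and commutes with differentiation. This proves (a).

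Let $z\ne0$ and $\hat z=z/|z|$. The law of $J$ is invariant under conjugation by orthogonal maps that fix $z$, so $J\hat z$ is uniform on the unit sphere of $W\cap z^\perp$. Hence $\omega'=\cos\varphi\,\hat z+\sin\varphi\,J\hat z$ is uniform in $\Sigma(x)$, and $\Pi(x,\omega')=Tx$. Thus $Tx$ has the law of $\Pi(x,\omega)$ for uniform $\omega\in\Sigma(x)$. This is also true when $z=0$.

Now reject every $\omega\notin\Sigma(x)$, and accept $\omega\in\Sigma(x)$ with probability
\[
\frac{\beta}{\Pr(A)}\,\Pr\bigl(A\mid Tx=\Pi(x,\omega)\bigr).
\]
Averaging gives acceptance probability $\beta\mu$, and Bayes' rule gives the conditional law.
\end{proof}

\subsection{Near-optimal planning from random slices}

For a unit vector $\omega\in W$, the {\em slice} in direction $\omega$ is
\[
\{e+s\omega:\ e\in E,\ |e|\le\kappa,\ 0\le s\le\kappa r\}.
\]
It has dimension at most 3, so it is cheap to scan. It contains $\Pi(x,\omega)$ whenever $|x|\le\kappa$ and $\omega\in\Sigma(x)$. One slice therefore simulates a twist of many different points.

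The planner takes a finite family $\mathcal A$ of events, each of probability at least $\beta$, on which the twist may be conditioned. Conditioning is needed only for narrow passages, and on a first reading $\mathcal A$ can be taken to consist of the sure event, with $\beta=1$. Set
\[
h=\frac1{8r},\qquad K=\lceil\kappa/h\rceil,\qquad n_0=10K\ln(10|\Gamma||\mathcal A|),
\]
where $\Gamma$ is an $h/2$-net of the ball of radius $\kappa$ about the origin, with $|\Gamma|\le(1+32\kappa r)^d$.

\begin{algorithm}
\caption{Twisted-Slices$(\kappa,r,\mathcal A,\beta)$}
\label{alg:twist}
\begin{algorithmic}[1]
\State Draw $n=\lceil n_0/(\beta\mu)\rceil$ independent uniform unit vectors $\omega_1,\dots,\omega_n\in W$.
\State Run padded checks on a $1/8$-net of each slice. Mark a point of the slice if its nearest net point fails.
\For{each $A\in\mathcal A$}
\State For each $x\in\Gamma$, apply the rule of Lemma~\ref{lem:twist}(b) independently to every $\omega_j$. Discard the pair $(x,A)$ if $\Pi(x,\omega_j)$ is marked in slice $j$ for some accepted $\omega_j$.
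\State Let $F_A$ be the union of the closed balls of radius $h$ about the points $x$ for which $(x,A)$ remains.
\EndFor
\State Find $\hat A$ and a trajectory $\hat y$ in $F_{\hat A}$ of least cost. Report failure if there is none.
\State Draw a new twist $T$ conditioned on $\hat A$. Return $T\hat y$.
\end{algorithmic}
\end{algorithm}

Only Step 2 makes queries. The following guarantee assumes nothing about the shape of the obstacles.

\begin{theorem}\label{thm:planner}
Let $O$ be any closed set. Suppose that a trajectory $y^*$ with $C(y^*)\le\kappa$ and an event $A^*\in\mathcal A$ satisfy
\begin{equation}\label{eq:tol}
\Pr\bigl(\clr(Ty^*(t))<\tfrac34\mid A^*\bigr)\le\frac1{20Kn_0}\quad\text{for each }t.
\end{equation}
Then, with probability at least $7/10$, Twisted-Slices returns a collision-free trajectory of cost at most $rC(y^*)$. It makes $O(d\kappa^3rn_0/\beta)\,\Lambda(r)$ padded checks.
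\end{theorem}
\begin{proof}
Each slice takes $O(\kappa^3r)$ checks and $n\le2n_0/(\beta\mu)$, so the count follows from \eqref{eq:mu}.

A point of a slice is marked if its clearance is below $3/8$, and unmarked if its clearance is at least $5/8$. Also, a curve of length at most $\kappa$ has $K$ {\em checkpoints} such that each of its points is within $h/2$ of one of them. We bound three failure probabilities.

First, call $(x,A)$ {\em risky} if
\[
\Pr\bigl(\clr(Tx)<\tfrac38\mid A\bigr)>\frac1{10K}.
\]
By Lemma~\ref{lem:twist}(b), each slice independently discards a given risky pair with probability at least $\beta\mu/(10K)$. The pair therefore remains with probability at most $e^{-n_0/(10K)}=1/(10|\Gamma||\mathcal A|)$. So, except with probability $1/10$, no risky pair remains.

Second, choose $x_1,\dots,x_K\in\Gamma$ within $h/2$ of the checkpoints of $y^*$. After the twist these distances are at most $rh/2=1/16$. Hence \eqref{eq:tol} gives
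\[
\Pr\bigl(\clr(Tx_i)<\tfrac58\mid A^*\bigr)\le\frac1{20Kn_0}.
\]
Some $(x_i,A^*)$ is then discarded with probability at most $Kn\beta\mu/(20Kn_0)\le1/10$. If none is discarded, $y^*$ lies in $F_{A^*}$, and so $C(\hat y)\le C(y^*)\le\kappa$.

Third, fix an outcome of Steps 1--6 in which neither failure occurs. Each checkpoint of $\hat y$ is within $h$ of a point $x$ for which $(x,\hat A)$ is not risky. This gives $K$ such points, and all of $\hat y$ is within $3h/2$ of them. Except with probability $1/10$, the new twist sends all $K$ to points of clearance at least $3/8$. Then $T\hat y$ has clearance at least $3/8-3rh/2=3/16$. Its cost is at most $rC(y^*)$ by Lemma~\ref{lem:twist}(a).
\end{proof}

Only the law of $Tx$ at one point at a time had to be learned. For this reason the exponential factor is paid once, however many turns the trajectory makes.

\subsection{Convex obstacles}

A twist moves points far, but in high dimension it moves them very little along any fixed direction. A convex obstacle can be avoided by controlling one direction.

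\begin{theorem}\label{thm:upper}
There is an absolute constant $c_0\in(0,1]$ such that, if
\begin{equation}\label{eq:regime}
0<r^2-1\le\frac{c_0\,d}{\kappa^2\ln(Nd\kappa)},
\end{equation}
then $Q(d,N,\kappa,r)\le(d\kappa)^{O(1)}\Lambda(r)$. For all finite $N$,
\[
Q(d,N,\kappa,\infty)\le(Nd\kappa)^{O(\kappa^2)}.
\]
\end{theorem}
\begin{proof}
Let $\mathcal A$ consist of the sure event. Let $x=e+z$ lie on the optimal trajectory, so that $|z|\le\kappa$ and $\clr(x)\ge1$. If $z=0$ then $Tx=x$, so assume $z\ne0$.

For each convex obstacle $O_l$ there is a unit vector $\nu_l$ with $\langle\nu_l,x-o\rangle\ge1$ for all $o\in O_l$. If $\clr(Tx)<3/4$, then $\langle\nu_l,Tx-x\rangle<-1/4$ for some $l$. This implies $\langle-\nu_l,J\hat z\rangle>1/(4\kappa\tan\theta)$. The vector $J\hat z$ is uniform on a sphere of dimension $w-2\ge d/3$, and $\tan^2\theta=r^2-1$. Lemma~\ref{lem:cap} gives
\begin{align*}
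\Pr\bigl(\clr(Tx)<\tfrac34\bigr)&\le N\exp\Bigl(-\frac{d}{96\kappa^2(r^2-1)}\Bigr)\\
&\le N(Nd\kappa)^{-1/(96c_0)}.
\end{align*}
Under \eqref{eq:regime} we have $r^2\le d+1$, so $20Kn_0\le(d\kappa)^c$ for an absolute constant $c\ge1$. Taking $c_0=1/(96c)$ gives \eqref{eq:tol}, and Theorem~\ref{thm:planner} applies.

For feasible planning, choose $r$ with equality in \eqref{eq:regime} and use $\ln\Lambda(r)\le d/(2(r^2-1))$.
\end{proof}

When the clearance is much smaller than \eqref{eq:regime} allows, a typical twist can collide. If there are few obstacles and few bends, conditioning repairs this. For $k=1$, define $Q_M$ in the same way as $Q$, with $C^*$ replaced throughout by the length of the shortest polygonal path that has at most $M$ links and clearance at least 1.

\begin{theorem}\label{thm:narrow}
For path length, finite $N$ and $M$, and every $1<r<\infty$,
\[
Q_M(d,N,\kappa,r)\le(d\kappa r)^{O(N^2M^2)}\,\Lambda(r).
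\]
\end{theorem}
\begin{proof}
Let $D=(N+1)M$. If $w<2D$, Lemma~\ref{lem:net} suffices, so assume $w\ge2D$. For an orthogonal projection $P$ of rank $D$ on $W$, define the event
\[
A_P=\{\|PJP\|\le1/(8\kappa r)\}.
\]

We first bound its probability. In an orthonormal basis of the range of $P$, the entries of $PJP$ are $\langle u_i,J_0u_l\rangle$, where $u_1,\dots,u_D$ is a uniform orthonormal frame. Put $\tau=1/(8D\kappa r)$. Given $u_1,\dots,u_{i-1}$, the vector $u_i$ is uniform on the unit sphere of their complement, a space of dimension $n'=w-i+1$. The projections of $J_0u_1,\dots,J_0u_{i-1}$ onto that complement span a subspace of dimension $q\le i-1\le n'-2$.

If $q>0$, the component of $u_i$ in this subspace has density proportional to $(1-|v|^2)^{(n'-q-2)/2}$ on the unit ball. The density is radially nonincreasing, so the component has norm at most $\tau$ with probability at least $\tau^q$. The same is trivially true if $q=0$. When this happens for every $i$, skew-symmetry shows that all entries are at most $\tau$ in absolute value. Hence $\Pr(A_P)\ge\beta:=\tau^{D^2/2}$.

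Let $\mathcal A$ consist of the events $A_P$ for $P$ in a $1/(32\kappa r)$-net of these projections in operator norm. Then $|\mathcal A|\le(1+64\kappa r)^{d^2}$.

For each link of the optimal polygonal path and each obstacle $O_l$, choose a unit vector $\nu$ with $\langle\nu,x-o\rangle\ge1$ for all $x$ on the link and all $o\in O_l$. Let $P^*$ project onto a $D$-dimensional subspace containing the $W$-components of these vectors and of the interior vertices. Let $P$ be a nearest member of the net. On $A_P$ we have $\|P^*JP^*\|\le3/(16\kappa r)$. For $x$ on the link it follows that
\[
|\langle\nu,Tx-x\rangle|\le r\kappa\,\|P^*JP^*\|\le\tfrac3{16}.
\]
So the probability in \eqref{eq:tol} is zero for $A^*=A_P$, and Theorem~\ref{thm:planner} gives the bound.
\end{proof}

\subsection{Lower bound and the exact exponent}

\begin{lemma}\label{lem:hide}
Let $O_0$ be closed, and let $O\subseteq O_0$ be a random closed set with $\Pr(x\notin O)\le\delta$ for every $x\in O_0$. A planner making at most $q$ distance queries outputs a trajectory that meets $O_0$ and avoids $O$ with probability at most $(q+1)\delta$.
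\end{lemma}
\begin{proof}
Fix the planner's random choices and run it on $O_0$. For each query $Z$, select a point of $O_0$ nearest to $Z$. If the output meets $O_0$, also select a point where it does. With probability at least $1-(q+1)\delta$, all selected points belong to $O$. The run on $O$ then receives the same answers and gives the same output, which either misses $O_0$ or meets $O$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is a constant $c_1\ge1$, depending only on $k$, such that if $\eta=c_1\kappa^{-1/(k+1)}\le1/2$, then for all $N\ge1$ and $1\le r<\infty$,
\[
Q(d,N,\kappa,r)\ge\frac13\,\Lambda\Bigl(\frac r{1-\eta}\Bigr).
\]
For path length, the same bound holds for $Q_M$ when $M\ge3$.
\end{theorem}
\begin{proof}
Let $q_I=-e_1$, $q_G=e_1$ and $H=e_1^\perp$. Call a scalar trajectory from 0 to 0 a {\em loop}, and let $\lambda$ be the supremum of $\max f$ over loops $f$ of cost at most 1. By \eqref{eq:move} and the length bound, $2^{-k}/B\le\lambda\le1/2$. For any trajectory $y$ and unit vector $v\in H$, the function $\langle v,y\rangle$ is a loop. So $y$ stays within $\lambda C(y)$ of the $e_1$-axis.

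Let $O_0$ be the closed ball of radius $r\lambda\kappa$ about the origin in $H$. Every trajectory of cost at most $r\kappa$ meets $O_0$. Put $a=(1-\eta)\lambda\kappa$, choose a uniform unit vector $v\in H$, and take the single convex obstacle
\[
O=\{x\in O_0:\ \langle v,x\rangle\le a\}.
\]

We show that $C^*\le\kappa$. Let $\alpha=\eta/4$, and choose $c_1$ so that $\alpha^{k+1}\kappa\ge2B\lambda^{-k}$. This also gives $\alpha\lambda\kappa\ge2$. Take a 1-Lipschitz loop $f$ of cost at most 1 with $\max f\ge(1-\alpha)\lambda$. For $k=1$ use $\min(t,1-t)$; for $k\ge2$ the Lipschitz bound is automatic. Then $f\ge(1-2\alpha)\lambda$ on an interval $I\subset[0,1]$ of length $2\alpha\lambda$.

Let $\psi$ move from $-1$ to $1$ during $I$ and be constant before and after. By \eqref{eq:move}, its cost can be made at most $\alpha\kappa$. Thus
\[
y=(1-\alpha)\kappa f\,v+\psi\,e_1
\]
has cost at most $\kappa$. Outside $I$ it is at distance 1 from $H$. On $I$ it satisfies $\langle v,y\rangle\ge(1-3\alpha)\lambda\kappa\ge a+1$. So its clearance is at least 1.

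For $k=1$ we have $\lambda=1/2$. The three-link path through $-e_1+(a+1)v$ and $e_1+(a+1)v$ also has clearance at least 1, and its length is $2a+4\le\kappa$.

By Lemma~\ref{lem:cap}, each $x\in O_0$ lies outside $O$ with probability at most $1/(2\Lambda')$, where $\Lambda'=\Lambda(r/(1-\eta))\ge1$. Lemma~\ref{lem:hide} shows that success with probability $2/3$ needs at least $\frac43\Lambda'-1\ge\frac13\Lambda'$ queries.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
(a) Fix $\gamma>0$. As $\kappa\to\infty$,
\begin{equation}\label{eq:main}
\ln Q(d,N,\kappa,r)=(1+o(1))\,\frac d2\ln\frac{r^2}{r^2-1},
\end{equation}
uniformly over all $d,N,r$ that satisfy \eqref{eq:regime} and $r^2-1\ge\gamma$.

(b) For path length, fix $N\ge1$, $M\ge3$ and $1<r<\infty$. If $\kappa\to\infty$ and $\ln\kappa=o(d)$, then \eqref{eq:main} holds for $Q_M$.
\end{theorem}
\begin{proof}
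In both cases $d\to\infty$ and $\eta\to0$. Since $r$ is bounded away from 1, the ratio $\ln\Lambda(r/(1-\eta))/\ln\Lambda(r)$ tends to 1 uniformly.

In case (a), the main term of \eqref{eq:main} is at least
\[
\frac d{2r^2}\ge\frac{\kappa^2\ln(d\kappa)}{2c_0(1+1/\gamma)}.
\]
The prefactors in Theorems~\ref{thm:upper} and~\ref{thm:lower} contribute $O(\ln(d\kappa))$, which is negligible. In case (b), the main term is proportional to $d$, and the prefactors in Theorems~\ref{thm:narrow} and~\ref{thm:lower} contribute $o(d)$.
\end{proof}

For fixed $r$, condition \eqref{eq:regime} eventually holds when $\kappa^2\ln(Nd)=o(d)$. Then \eqref{eq:main} is equivalent to $r^{-2}+Q^{-2/d}\to1$.

\subsection{Query complexity outside the high-dimensional regime}

A condition like \eqref{eq:regime} is unavoidable when there are many obstacles, because feasibility eventually becomes the harder task. The next theorem accounts for both sources of difficulty.

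\begin{theorem}\label{thm:all}
There is a constant $\kappa_0$, depending only on $k$, such that for all $d\ge6$, $\kappa\ge\kappa_0$, $(d\kappa)^2\le N\le\infty$ and $1\le r\le\infty$,
\[
\ln Q(d,N,\kappa,r)=\Theta\bigl(d\ln(1+X+Y)\bigr),
\]
where
\[
X=\frac1{r^2-1+1/\kappa},\qquad Y=\kappa^2\min\Bigl(1,\frac{\ln N}d\Bigr).
\]
\end{theorem}
\begin{proof}
We repeatedly use $\ln(1+cx)\ge c\ln(1+x)$ for $0\le c\le1$ and $x\ge0$.

{\em Upper bound.} If $\ln N\ge d$ or $r^2-1\le1/\kappa$, then $X+Y\ge\kappa/2$ and Lemma~\ref{lem:net} suffices. Otherwise apply Theorem~\ref{thm:upper} with the largest $r_0\le r$ that satisfies \eqref{eq:regime}. Since $\ln(Nd\kappa)\le2\ln N$,
\[
\frac1{1-r_0^{-2}}=1+\frac1{r_0^2-1}\le1+2X+\frac{2Y}{c_0}.
\]
The prefactor contributes $O(\ln N)$. This is $O(d\ln(1+Y))$ because $\ln N<d$.

{\em Lower bound in terms of $Y$.} We hide a small window in a wall. Take $q_I,q_G,H$ as in Theorem~\ref{thm:lower}, and let $R=\kappa/(3^kB)$, which is at least 4 for large $\kappa_0$. Define the positive integers
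\begin{align*}
b&=\min\bigl(d-1,\lfloor\log_5(N/d)\rfloor\bigr),\\
j&=\min\bigl(\lfloor(d-1)/b\rfloor,\lfloor R^2/16\rfloor\bigr).
\end{align*}
Since $N\ge d^2$, we have $b\ge\min(d,\ln N)/7$.

Choose $j$ mutually orthogonal $b$-dimensional subspaces of $H$, with sum $V$. Let $\mathcal N$ be the union of $1/2$-nets of their unit spheres, so that $|\mathcal N|\le j5^b\le N$. For $z$ uniform in the ball of radius $R$ in $V$, put
\[
O=\bigcup_{\nu\in\mathcal N}\{x\in H:\ \langle\nu,x-z\rangle\ge1\}.
\]
The three straight moves through $-e_1+z$ and $e_1+z$ have clearance at least 1. Given time $1/3$ each, they have cost at most $\kappa$ by \eqref{eq:move}.

If $x\in H\setminus O$, the component of $x-z$ in each of the $j$ subspaces has norm less than 2. So $z$ is within $2\sqrt j$ of the projection of $x$ onto $V$, which has probability at most $\delta=(2\sqrt j/R)^{jb}$. There are two cases:
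\begin{itemize}
\item If $j=\lfloor R^2/16\rfloor$, then $\ln(1/\delta)\ge jb\ln2=\Omega(dY)$.
\item Otherwise $jb\ge(d-1)/2$ and $R^2/(4j)\ge\max(4,R^2b/(4d))$, where $R^2b/(4d)=\Omega(Y)$.
\end{itemize}
In both cases $\ln(1/\delta)=\Omega(d\ln(1+Y))$. As $d\ln(1+Y)\ge\ln(1+\kappa^2)$, we have $\delta\le1/9$ for large $\kappa_0$. Every trajectory meets $H$, so Lemma~\ref{lem:hide} with $O_0=H$ gives
\[
Q\ge\frac2{3\delta}-1\ge\delta^{-1/2}\ge3
\]
for every $r$.

{\em Lower bound in terms of $X$.} Let $r<\infty$ and $g=r^2-1$. Since $Q\ge3$, Theorem~\ref{thm:lower} gives
\[
2\ln Q\ge\ln(3Q)\ge\frac d3\ln\Bigl(1+\frac1{4(g+2\eta)}\Bigr).
\]
If $g\ge\eta$, the fraction is at least $X/12$. If $g<\eta$, it is at least $\kappa^{1/(k+1)}/(12c_1)$, while $X\le\kappa$. In both cases $\ln Q=\Omega(d\ln(1+X))$.

Finally, $\ln(1+X+Y)\le\ln(1+X)+\ln(1+Y)$.
\end{proof}

\subsection{Complexity Discussion}

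In Theorem~\ref{thm:all}, $Y$ measures the difficulty of finding a passage and $X$ the difficulty of finding a cheap one. Fix $1<r<\infty$, so that $X=\Theta(1)$. Within the range of that theorem, the query complexity for ratio $r$ is bounded by a power of the complexity of feasibility if and only if $Y$ is bounded below, that is, $d=O(\kappa^2\ln N)$. Beyond this dimension, feasibility stays at $N^{\Theta(\kappa^2)}$ queries while near-optimality needs $e^{\Theta(d)}$.

This also measures the cost of the state-cost transformation of~\cite{HZ}. In the problems of Theorem~\ref{thm:lower}, a feasible trajectory needs no queries at all, since one can go around $O_0$. Adding the cost bound $r\kappa$ produces a feasible state-cost problem that needs exponentially many queries for fixed $r$. The lower bound therefore applies to AO-$x$ for every query-based subroutine $x$, with or without local optimization.

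\section{Implementation and Example}

Twisted-Slices is economical in queries, but it works with a net of size exponential in $d$. This section gives a planner with bounded running time, and an example that separates the query bound from standard roadmap methods. Both concern path length, and both results are analytical.

\subsection{Planning in a random subspace}

Let $q_I=0$. If $|q_G|<1$, the straight segment is collision-free, so assume $|q_G|\ge1$. Choose $m\le d$, and let $G$ be a $d\times m$ matrix of independent centered Gaussians with variance $1/m$. Define
\[
\Phi(s,\xi)=s\,q_G/|q_G|+G\xi,\qquad(s,\xi)\in\mathbb R^{1+m}.
\]

Take the points of the cubic lattice of spacing $1/(8\sqrt{m+1})$ in the ball of radius $2\kappa+1$. Their images under $\Phi$, together with $q_G$, are the vertices of a roadmap. Join two vertices if they are within $\sqrt{d/m}$ and the segment between them passes padded checks at spacing at most $1/2$, endpoints included. Every such edge is collision-free. Return a shortest path in the roadmap.

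\begin{theorem}\label{thm:time}
There is an absolute constant $c_2$ such that, if $c_2\kappa^2\ln(2N\kappa)\le m\le d$, then on every path-length problem in $\mathcal P(d,N,\kappa)$ this planner returns a collision-free path of length at most $33\sqrt{d/m}\,C^*$ with probability at least $2/3$. It uses $d^{O(1)}(2\kappa)^{O(m)}$ arithmetic operations and padded checks.
\end{theorem}
\begin{proof}
Comparing volumes shows that there are $(2\kappa)^{O(m)}$ lattice points, which gives the running time. We use two standard bounds~\cite[Chs.~2 and 6]{Wainwright}. For fixed $v$ and $0<\epsilon<1$,
\[
\Pr\bigl(\bigl||G^{\mathsf T}v|^2-|v|^2\bigr|>\epsilon|v|^2\bigr)\le2e^{-m\epsilon^2/8},
\]
and $\Pr(\|G\|>3\sqrt{d/m})\le e^{-d/2}<1/6$.

Divide the optimal path into $\lceil32C^*\rceil\le33C^*$ equal arcs. Write their endpoints as $y_i=s_iq_G/|q_G|+z_i$ with $z_i\perp q_G$. Choose unit vectors $\nu_{il}$ with $\langle\nu_{il},y_i-o\rangle\ge1$ for all $o\in O_l$.

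Apply the first bound with $\epsilon=1/(16\kappa)$ to the $O(N\kappa)$ vectors $z_i$, $z_{i+1}-z_i$, $\nu_{il}$ and, when $z_i\ne0$, $\nu_{il}\pm z_i/|z_i|$. For large $c_2$, all of the following hold with probability at least $2/3$. The map $G^{\mathsf T}$ at most doubles the length of each of these vectors, $\|\Phi\|\le4\sqrt{d/m}$, and, by polarization,
\[
|\langle\nu_{il},GG^{\mathsf T}z_i-z_i\rangle|\le\tfrac1{16}.
\]

Put $\zeta_i=(s_i,G^{\mathsf T}z_i)$. Then $|\zeta_i|\le2\kappa$, $|\zeta_{i+1}-\zeta_i|\le1/16$ and $|\Phi^{\mathsf T}\nu_{il}|\le3$. Whenever $|\zeta-\zeta_i|\le1/8$,
\[
\langle\nu_{il},\Phi\zeta-y_i\rangle\ge-\tfrac1{16}-\tfrac38\quad\text{for all }l,
\]
and therefore $\clr(\Phi\zeta)>1/2$.

Round each interior $\zeta_i$ to the lattice, which moves it by at most $1/16$. The first and last already map to $q_I$ and $q_G$. The segment between rounded points $i$ and $i+1$ lies within $1/8$ of $\zeta_i$. Its image thus passes every check and has length at most $\sqrt{d/m}$. These images form a roadmap path of the required length.
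\end{proof}

For fixed $N$ and $\kappa$ and large $d$, taking $m=\lceil\ln d\rceil$ gives ratio $O(\sqrt{d/\ln d})$ in polynomial time. Conversely, for large $\kappa$, Theorem~\ref{thm:lower} shows that a ratio guaranteed with $q$ queries satisfies
\[
r\ge(1-\eta)\sqrt{\frac{d-2}{2\ln(3q)}}.
\]
The best polynomial-time ratio is therefore $\Theta(\sqrt{d/\ln d})$.

\subsection{Example Problem}

{\bf Slalom.} For an integer $j\ge1$, let $q_I=0$ and $q_G=(4j+4)e_1$, and take the obstacles
\[
O_i=\{x:\ x_1=2i,\ (-1)^ix_2\le0\},\qquad1\le i\le2j+1.
\]
Consider the path that keeps $x_2=(-1)^i$ while $|x_1-2i|<1$ and changes sides at odd values of $x_1$. It has clearance 1 and length $8j+6$. So $C^*\le\kappa:=14j$.

\begin{proposition}
Suppose a planner draws $n$ points, each with conditional density, given the past, at most the reciprocal of the volume of a ball of radius $\rho$. Suppose it returns a polygonal path whose interior vertices are among these points. To achieve ratio $r$ on Slalom with probability $2/3$, it needs
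\[
n\ge\frac1{5(d+1)}\Bigl(\frac\rho{14r}\Bigr)^d.
\]
\end{proposition}
\begin{proof}
A collision-free segment meets at most two of the hyperplanes $x_1=2i$, because $x_2$ cannot change sign twice along it. After loops are removed, a successful path thus begins with a chain through $j$ distinct samples, of total length at most $\ell=14jr$.

Let $v_d$ be the volume of the unit ball. The set of such chains in $\mathbb R^{dj}$ has volume $(v_d\,d!)^j\ell^{dj}/(dj)!$. The coefficient $(dj)!/(d!)^j$ is the largest of at most $(e(d+1))^j$ multinomial coefficients that sum to $j^{dj}$. A union bound over the choices of $j$ samples bounds the success probability by
\[
\bigl[\,e(d+1)\,n\,(14r/\rho)^d\,\bigr]^j.
\]
This is at least $2/3$ only if the bracket is.
\end{proof}

The proposition covers PRM*, FMT* and BIT*~\cite{KF,FMT,BIT} with uniform or informed sampling and no post-processing. Take $r=2$. Until that ratio is reached, the informed ellipsoid contains a ball of radius $\kappa/5$. Sampling uniformly from it, or from any larger region, needs at least $(\kappa/140)^d/(5d+5)$ points. Once $d$ is large enough for \eqref{eq:regime}, Twisted-Slices needs only $(d\kappa)^{O(1)}(4/3)^{d/2}$ checks.

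\section{Conclusion}

For integrator dynamics among convex obstacles in sufficiently high dimension, the best achievable cost ratio and the query budget are related asymptotically by $r^{-2}+Q^{-2/d}=1$, while feasible planning takes subexponentially many queries. One obstacle is enough to force this tradeoff. It can be attained among many obstacles because a linear perturbation of a whole trajectory can be validated one point at a time.

Several questions remain. We do not know whether the exponent of Theorem~\ref{thm:main} can be attained in running time. For few obstacles and very small clearance, our exact result needs a bound on the number of links. Finally, the twist relies on the rotational symmetry of the dynamics and cost, so per-joint limits and nonlinear systems will need other perturbations and may have other exponents.

\end{document}
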